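# A Window of Nonconvergence for Duality Based Majorization Minimization with a Vanishing Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The lower-level duality based majorization minimization algorithm (LDMMA) selects hyperparameters while allowing a fixed duality gap $\epsilon$ in the training problem. It therefore solves only a relaxation of the bilevel program. We ask whether $\epsilon$ can be sent to zero within a single run, with one convex subproblem per tolerance, and we settle the question for the schedules $\epsilon_k=ak^{-\alpha}$. The answer is not monotone in $\alpha$. For $\alpha\le1$, the hyperparameters of every bounded run on a nontrivial semi-algebraic problem converge, and the limit is stationary for the exact bilevel program. This requires no smoothness, strong convexity or constraint qualification. For every $1<\alpha\le2$, there is a problem with two hyperparameters on which the algorithm cycles forever and the validation loss oscillates. For $\alpha>2$, the hyperparameters converge again, but the limit need not be stationary.

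## 1 Introduction

Regularization weights are usually chosen so that the trained model has a small validation loss. This is the bilevel program (BLP)

$$
\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^\tau_+}L(x)\qquad\text{s.t.}\quad x\in\arg\min_{\hat x}\ \{l(\hat x)+\langle\lambda,P(\hat x)\rangle\},\tag{1}
$$

where the validation loss $L$, the training loss $l$ and the regularizers $P=(P_1,\dots,P_\tau)$ are convex and possibly nonsmooth.

Chen, Xu, Jiang and So (2024) replace the lower-level (LL) problem by a constraint on its Fenchel duality gap. Their algorithm, LDMMA, majorizes the one bilinear term in that constraint and solves a convex program at each iteration. The exact constraint has no strictly feasible point, so they allow a fixed gap $\epsilon>0$ and prove convergence to a KKT point of the relaxed problem. We determine what happens when the tolerance vanishes (Table 1).

| Exponent | Do the hyperparameters converge? | Is the limit stationary for (1)? |
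|---|---|---|
| $0<\alpha\le1$ | always | always |
| $1<\alpha\le2$ | not always | there may be no limit |
| $\alpha>2$ | always | not always |

*Table 1: Bounded runs with $\epsilon_k=ak^{-\alpha}$, under Assumption 2.1.*

### 1.1 Related Work

A fixed tolerance is also used to secure a constraint qualification in the difference-of-convex methods of Gao et al. (2022) and Ye et al. (2023). Ouattara and Aswani (2018) and Zhu and Boedecker (2026) reduce the tolerance in an outer loop, solving a nonconvex problem for each value.

Penalty methods approach the exact problem by letting a multiplier grow. Liu et al. (2024) bound the best stationarity residual of a single-loop method. Bai et al. (2026) identify the stationarity of accumulation points for twice differentiable LL problems under constraint qualifications. Yang et al. (2026) prove convergence of objective values and stationarity of accumulation points for smooth data, assuming an LL error bound or a locally Lipschitz hyperobjective. These results do not give convergence of the hyperparameter sequence. We obtain it for nonsmooth data and possibly discontinuous hyperobjectives.

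We use the parametrization of monotone graphs due to Minty (1962) and the length argument of Kurdyka (1998) and Attouch et al. (2013). Comparing a trajectory with extremal definable curves is a known device; see Daniilidis and Drusvyatskiy (2017). Our rescaling of the objective by its decay rate is inspired by Kurdyka et al. (2000).

### 1.2 Our Motivations and Contributions

A penalty method prescribes its multiplier. In LDMMA the subproblem determines the multiplier, which can vary by orders of magnitude between nearby points. Moreover, a smaller tolerance can make the current iterate infeasible, so the validation loss need not decrease. Our contributions are as follows.

- We show that LDMMA is well defined for every positive schedule, with no feasibility restoration.
- For $\alpha\le1$, we prove that the whole hyperparameter sequence converges to a stationary point of the exact BLP.
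- For every $\alpha\in(1,2]$, we construct a semi-algebraic instance on which LDMMA cycles. Both ends of this window are sharp.

## 2 Minty's Parametrization of the Duality Based Reformulation

Let $c_{\min}=\inf\{L(x):x\in\operatorname{dom}l\}$.

**Assumption 2.1.**

(a) The functions $L$ and $P_i$ are finite and convex, and $l$ is proper, closed and convex. Moreover, $l,P_i\ge0$, the function $l+\sum_iP_i$ is coercive, and $c_{\min}>-\infty$.

(b) All these functions are semi-algebraic.

(c) No LL solution attains $c_{\min}$.

Parts (a) and (b) cover the elastic net, the sparse group lasso and nuclear norm matrix completion. Part (c) excludes the case in which training already yields an unconstrained minimizer of the validation loss.

Let $V(\lambda)=\inf_x\{l(x)+\langle\lambda,P(x)\rangle\}$, which is concave and upper semicontinuous on $\mathbb R_+^\tau$. By Fenchel duality,

$$
-V(\lambda)=\min_{\rho}\Big\{l^*\Big(-\sum_i\rho_i\Big)+\sum_i(\lambda_iP_i)^*(\rho_i)\Big\}.
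$$

LDMMA keeps $\rho$ as a variable and so never evaluates $V$. For the analysis we minimize $\rho$ out. For $z=(x,\lambda,r)$, put

$$
G(z)=l(x)+\langle\lambda,r\rangle-V(\lambda)\quad\text{if }\lambda\ge0\text{ and }r\ge P(x),
$$

and $G(z)=+\infty$ otherwise. The function $G$ is nonnegative and lower semicontinuous. The reformulation of (1) by Chen et al. (2024) becomes

$$
\min_z\ L(x)\qquad\text{s.t.}\quad G(z)\le0.\tag{2}
$$

The natural coordinate for (2) is Minty's variable $u(z)=\lambda-r$.

**Lemma 2.2.** (i) For every $w\in\mathbb R^\tau$ there is $z^\circ$ with $G(z^\circ)=0$ and $u(z^\circ)=w$.

(ii) For all $z,z'\in\operatorname{dom}G$,

$$
\|\lambda-\lambda'\|^2+\|r-r'\|^2\le\|u(z)-u(z')\|^2+2G(z)+2G(z').
$$

*Proof.* (i) By coercivity, $l(x)+\frac12\|r+w\|^2$ has a minimizer $(x,r)$ on $\{r\ge P(x)\}$. Put $\lambda=r+w$. By first-order optimality, $(x,r)$ minimizes $l(x)+\langle\lambda,r\rangle$ on the same set. Hence $\lambda\ge0$ and $G(x,\lambda,r)=0$.

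(ii) Adding $l(x)+\langle\lambda',r\rangle\ge V(\lambda')$ and $l(x')+\langle\lambda,r'\rangle\ge V(\lambda)$ gives $\langle\lambda-\lambda',r-r'\rangle\le G(z)+G(z')$. Now expand $\|u(z)-u(z')\|^2$. ∎

## 3 Majorization Minimization with a Vanishing Tolerance

We use the difference-of-squares majorization of Chen et al. (2024), which can be written as

$$
m(\xi,\zeta;\bar\xi,\bar\zeta)=\xi\zeta+\tfrac14\big((\xi-\zeta)-(\bar\xi-\bar\zeta)\big)^2.
$$

We omit their proximal term in the objective. The subproblem is then the convex program

$$
\psi(w,\epsilon)=\min_z\{L(x):Q_w(z)\le\epsilon\},\qquad Q_w(z)=G(z)+\tfrac14\|u(z)-w\|^2.\tag{3}
$$

**Algorithm 1 (LDMMA with a vanishing tolerance).** Choose $a,\alpha>0$ and $w^1\in\mathbb R^\tau$, for example $w^1=\lambda^0-P(x^0)$ with $x^0$ an LL solution for $\lambda^0$. For $k=1,2,\dots$:

1. Find a solution $z^k=(x^k,\lambda^k,r^k)$ of (3) with $w=w^k$ and $\epsilon=\epsilon_k=ak^{-\alpha}$.
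2. Set $w^{k+1}=\lambda^k-r^k$.

A *multiplier* of (3) is a number $\mu\ge0$ such that

$$
L(x')+\mu\,(Q_w(z')-\epsilon)\ge\psi(w,\epsilon)\quad\text{for all }z'\in\operatorname{dom}G.\tag{4}
$$

If $\psi(w,\epsilon)>c_{\min}$, then every multiplier is positive.

**Lemma 3.1.** For all $w$ and $\epsilon>0$, problem (3) has a solution $z$ and a multiplier $\mu$. Its feasible sets are uniformly bounded for bounded $(w,\epsilon)$, and $\psi(\cdot,\epsilon)$ is continuous. With $c=\psi(w,\epsilon)$, $u=u(z)$ and $v=\|u-w\|$, the following hold.

(i) $v\le2\sqrt\epsilon$.

(ii) If $\epsilon-\frac14v^2+\frac14\|w'-u\|^2\le\epsilon'$, then $\psi(w',\epsilon')\le c$. If the first inequality is strict and $c>c_{\min}$, then so is the second.

(iii) Along any differentiable curve of such tuples $(w,\epsilon,u,c,\mu)$,

$$
\dot c=-\mu\big(\dot\epsilon+\tfrac12\langle u-w,\dot w\rangle\big).\tag{5}
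$$

*Proof.* On $\operatorname{dom}G$,

$$
Q_w(z)=l(x)-V(\lambda)+\tfrac14\|\lambda+r\|^2-\tfrac12\langle w,\lambda-r\rangle+\tfrac14\|w\|^2.
$$

Here $\lambda,r\ge0$ and $V$ has an affine majorant. Thus $Q_w\le\epsilon$ bounds $\lambda$, $r$ and $l(x)$, and then $x$. The point $z^\circ$ of Lemma 2.2 has $Q_w(z^\circ)=0$, so it is a Slater point. Hence solutions and multipliers exist, and $\mu\le(L(x^\circ)-c)/\epsilon$.

Let $z'$ solve (3) at $(w',\epsilon')$, with value $c'$ and $u'=u(z')$. Then (4) gives

$$
c'\ge c-\mu\big(\epsilon'-\epsilon+\tfrac14\langle w'-w,\,2u'-w-w'\rangle\big).
$$

This yields continuity, because the multipliers are locally bounded. Applied to increments of both signs, it yields (5).

Item (i) follows from $G\ge0$. In (ii), the hypothesis gives $Q_{w'}(z)\le\epsilon'$. If this is strict and $c>c_{\min}$, move $z$ slightly toward a point of $\operatorname{dom}G$ with smaller $L$. ∎

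## 4 Theoretical Investigations

Standard constraint qualifications fail for (2), and its solutions need not be KKT points. We therefore use the sequential optimality condition of Andreani et al. (2010). Since $L+\mu G$ is a convex function plus a quadratic, its subdifferential is unambiguous.

**Definition 4.1.** A feasible point $\bar z$ of (2) is *stationary* if there are $z^j\to\bar z$, $\mu_j>0$ and $\xi^j\in\partial(L+\mu_jG)(z^j)$ such that $\xi^j\to0$ and $\mu_jG(z^j)\to0$.

This condition is necessary for optimality. In the setting of implicit differentiation, it forces the hypergradient to vanish.

**Proposition 4.2.** (i) Every local minimizer of (2) is stationary.

(ii) Let $\bar z$ be stationary with $\bar\lambda>0$. Suppose that $L$ is $C^1$ and that

$$
W(\lambda,p)=\inf_x\{l(x)+\langle\lambda,P(x)\rangle+\langle p,x\rangle\}
$$

is $C^2$ near $(\bar\lambda,0)$. Then the LL solution is locally $x(\lambda)=\nabla_pW(\lambda,0)$, and $\lambda\mapsto L(x(\lambda))$ has zero gradient at $\bar\lambda$.

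We do not claim Clarke stationarity of the hyperobjective at degenerate points. Yang et al. (2026) show that it can fail for penalty iterations.

**Theorem 4.3 (convergence).** Let Assumption 2.1 hold, let $0<\alpha\le1$, and let $\{w^k\}$ be bounded. Then:

(i) $\sum_k\|w^{k+1}-w^k\|<\infty$, and $(\lambda^k,r^k)$ converges to some $(\lambda^*,r^*)$.

(ii) Every accumulation point $x^*$ of $\{x^k\}$ solves the LL problem for $\lambda^*$. For at least one of them, $(x^*,\lambda^*,r^*)$ is stationary. In particular, if that LL solution is unique, then $z^k$ converges to a stationary point.

(iii) $L(x^k)$ converges to some $c^*$, and $c^*-L(x^k)\sim Ak^{-b}$ for some $A,b>0$.

Boundedness is also assumed by Chen et al. (2024). Without Assumption 2.1(c), the proof leaves one further possibility: $L(x^k)\to c_{\min}$, in which case every accumulation point is a global solution.

**Theorem 4.4 (cycling).** Let $1<\alpha\le2$ and $a>0$. There is an instance with $n=3$ and $\tau=2$ that satisfies Assumption 2.1, and a starting point, for which every run is bounded and $w^k$ winds around the origin infinitely often. Neither $\lambda^k$ nor $L(x^k)$ converges.

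**Proposition 4.5 (stalling).** Let Assumption 2.1 hold and let $\alpha>2$. Then $(\lambda^k,r^k)$ converges in every run. For every $a>0$ there is an instance on which $z^k$ converges to a nonstationary point.

The proofs are in the appendix.

## 5 A Cycling Instance

Fix $\alpha\in(1,2]$ and an even integer $N\ge6$ with $N>2\alpha/(\alpha-1)$. On the unit circle, with angle $\vartheta$, define

$$
\varphi_-=-\frac{\cos\vartheta}{2-\sin\vartheta},\qquad \varphi_+=96+100\cos(\vartheta+10^\circ),\qquad h=(\sin\vartheta)_+^{N/2}.
$$

These are $C^2$ semi-algebraic functions of $(\cos\vartheta,\sin\vartheta)$. Extend them to $q\in\mathbb R^2$ as functions of the angle, multiplied by a $C^2$ semi-algebraic radial cutoff. The cutoff takes values in $[0,1]$, vanishes near the origin, and equals $1$ for $\|q\|\ge\frac14$.

For $x=(q,y)\in\mathbb R^2\times\mathbb R$ and a small $\eta>0$, put

$$
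e(q,y)=\eta\big[(\varphi_-(q)-y)_+^2+h(q)^2(\varphi_+(q)-y)_+^2\big].
$$

With $\mathbf 2=(2,2)$, the instance is

$$
L(x)=y,\qquad P_i(x)=|2-q_i/2|,\qquad l(x)=\tfrac12\|\mathbf 2+q/2\|^2+e(q,y),\tag{6}
$$

where $l=+\infty$ unless $\|q\|\le2$ and $|y|\le200$.

The mechanism is as follows. The exact validation loss is $\max\{\varphi_-,\varphi_+\}$ on the open upper half circle and $\varphi_-$ on the closed lower one. It decreases counterclockwise all the way around, and jumps up at $\vartheta=0$. The relaxation moves this cliff forward to $\vartheta\approx\epsilon^{1/N}$, so the iterate passes the true minimizer. As $\epsilon$ shrinks, the cliff retreats. For $\alpha>1$ the iterate is too slow to follow, and is left on top. For $\alpha\le2$ it is still fast enough to go around again.

## 6 Conclusion

With $\epsilon_k=ak^{-\alpha}$, LDMMA reaches a stationary point of the exact BLP on all instances satisfying Assumption 2.1, along bounded runs, if and only if $\alpha\le1$. Its hyperparameters can fail to converge if and only if $1<\alpha\le2$. Thus $a/k$ is the fastest safe power schedule.

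Our analysis assumes exact subproblem solutions. The cycling instance is built for the purpose, and we do not know whether cycles occur for the elastic net.

## References

- R. Andreani, J. M. Martínez and B. F. Svaiter (2010). A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.* 20.
- H. Attouch, J. Bolte and B. F. Svaiter (2013). Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137.
- X. Bai, S. Zeng and J. Zhang (2026). Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772.
- H. Chen, H. Xu, R. Jiang and A. M.-C. So (2024). Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. *AISTATS*. arXiv:2403.00314.
- A. Daniilidis and D. Drusvyatskiy (2017). Sweeping by a tame process. *Ann. Inst. Fourier* 67.
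- L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- L. Gao, J. J. Ye, H. Yin, S. Zeng and J. Zhang (2022). Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML*.
- K. Kurdyka (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- K. Kurdyka, T. Mostowski and A. Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- R. Liu, Z. Liu, W. Yao, S. Zeng and J. Zhang (2024). Moreau envelope for nonconvex bi-level optimization: a single-loop and Hessian-free solution strategy. *ICML*.
- C. Miller (1994). Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68.
- G. J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- A. Ouattara and A. Aswani (2018). Duality approach to bilevel programs with a convex lower level. *American Control Conference*.
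- Z. Yang, R. Jiang and M.-C. Yue (2026). Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.
- J. J. Ye, X. Yuan, S. Zeng and J. Zhang (2023). Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. *Math. Program.* 198.
- H. Zhu and J. Boedecker (2026). Disciplined bilevel programming. arXiv:2609.00644.

## A Tools from Tame Geometry

This appendix collects the geometric tools. Appendix B proves the results of Section 4.

Call a set or function *tame* if it is definable in the real field expanded by all real power functions. This structure is o-minimal and polynomially bounded (Miller, 1994). For rational $\alpha$, one may read "semi-algebraic" throughout. We use the following standard facts (van den Dries and Miller, 1996).

- **Growth.** For large $t$, a tame function $f(t)$ is $C^1$, and either $f=0$ or $f\sim At^b$ with $A\ne0$. In the latter case $tf'/f\to b$, and $f(\tilde t)\sim f(t)$ whenever $\tilde t\sim t$. If $f$ is bounded, then it converges and $f'=O(t^{-1-\delta})$ for some $\delta>0$.
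- **Choice.** A tame family of nonempty sets has a tame selection.
- **Cells.** Given finitely many tame sets and functions in the $(t,c)$ plane, some half-plane $\{t>t_0\}$ splits into finitely many graphs $c=\gamma(t)$ and the bands between them. Within this half-plane, each given set is a union of such cells. On each band, each given function is $C^1$ and its $c$-derivative has constant sign.

Let $\mathcal T$ be a tame set with a distinguished coordinate $t$. An *arc* in $\mathcal T$ is a tame map that assigns to each large $t$ a point of $\mathcal T$ with that coordinate.

**Lemma A.1 (uniformity).** Let $f$ be tame on $\mathcal T$.

(i) If $\mathcal T$ has no arc, then $t$ is bounded above on $\mathcal T$.

(ii) If $f$ is bounded above along each arc, then it is bounded above on $\mathcal T$ for large $t$.

(iii) If along each arc $f\le O(t^{-\delta})$ for some $\delta>0$ depending on the arc, then $f\le t^{-\delta_0}$ on $\mathcal T$ for one $\delta_0>0$ and all large $t$.

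*Proof.* An unbounded tame set of times contains a ray, so (i) follows by choice. Let $M(t)$ be the supremum of $\min\{f,t\}$ at time $t$. Either $M\le0$ eventually, or some arc has $\min\{f,t\}\ge M(t)/2$. This gives (ii) and (iii). ∎

The next lemma is a form of Kurdyka's (1998) inequality.

**Lemma A.2.** Let $y$ and $g\ge0$ be tame functions on $\mathcal T$, and let $\pi$ be a bounded tame map. Suppose that $|\dot y|\le g\|\dot\pi\|$ along every tame curve in $\mathcal T$, except at finitely many points. Then for each $y^*$ there are $\theta\in[\frac12,1)$ and $C$ such that $|y-y^*|^\theta\le Cg$ wherever $|y-y^*|$ is small.

*Proof.* Suppose that the levels $y=y^*+h$ are nonempty for small $h>0$; otherwise they are all empty for small $h$. Let $g_0(h)$ be the infimum of $g$ on such a level, and choose a point there tamely with $g\le g_0(h)+h$. Along this curve, $1\le(g_0(h)+h)\|d\pi/dh\|$. Growth, applied with $t=1/h$, gives $\|d\pi/dh\|=O(h^{\delta-1})$. Hence $g_0(h)\ge h^{1-\delta}/C$ for small $h$. The levels $y^*-h$ are treated in the same way, and $\theta$ may be increased. ∎

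## B Proofs in Section 4

### B.1 Proof for Proposition 4.2

(i) Let $z^j$ minimize $L+jG+\|\cdot-\bar z\|^2$ on a small closed ball around the local minimizer $\bar z$. Then

$$
jG(z^j)+\|z^j-\bar z\|^2\le L(\bar x)-L(x^j).
$$

All accumulation points are feasible, so local optimality gives $z^j\to\bar z$ and $jG(z^j)\to0$. Take $\xi^j=-2(z^j-\bar z)$.

(ii) The function $L+\mu_jG$ is convex in $(x,r)$ and differentiable in $\lambda$ near $\bar\lambda$. Put $p^j=(\nabla L(x^j)-\xi_x^j)/\mu_j$. Then $(x^j,r^j)$ minimizes

$$
l(x)+\langle\lambda^j-\xi^j_r/\mu_j,\,r\rangle+\langle p^j,x\rangle\quad\text{on }\{r\ge P(x)\},
$$

and $\xi^j_\lambda=\mu_j(r^j-\nabla_\lambda W(\lambda^j,0))$. A minimizer $(x,r)$ gives a supergradient $(r,x)$ of the concave function $W$. If $\mu_j\to\infty$, it follows that

$$
\mu_j\big[\nabla_\lambda W(\lambda^j-\xi^j_r/\mu_j,\ p^j)-\nabla_\lambda W(\lambda^j,0)\big]=\xi^j_\lambda .
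$$

In the limit, $\nabla^2_{\lambda p}W(\bar\lambda,0)\nabla L(\bar x)=0$. By symmetry of $\nabla^2W$, this vector is the hypergradient.

If instead a subsequence of $\mu_j$ tends to a finite $\bar\mu$, then passing to the limit gives $L(\bar x)\le L(x)+\mu G(x,\bar\lambda,r)$ for all $(x,r)$ and all $\mu>\bar\mu$. The same computation then applies with $z^j=\bar z$, $\xi^j=0$ and $\mu_j=\bar\mu+j$. ∎

### B.2 Proof for Theorem 4.3

Let $\|w^k\|\le R$ and $\epsilon(t)=at^{-\alpha}$. We use $\alpha\le1$ only through the inequality

$$
t\epsilon(t)\ge a\qquad(t\ge1).\tag{7}
$$

A *step* is a tuple $(t,w,u,c,\mu)$ with $t\ge1$ and $\|w\|\le R$, where $u,c,\mu$ are as in Lemma 3.1 for $(w,\epsilon(t))$. Associate with it

$$
v=\|u-w\|,\qquad \omega=\min\{v,tv^2\},\qquad c^+=\psi(u,\epsilon(t+1)).
$$

The steps form a tame set on which $w,u,c,c^+$ are bounded. A step is *slow* if $v\le1/t$ and *fast* otherwise. Iteration $k$ gives a step with $t=k$, $c=c_k=L(x^k)$ and $c^+=c_{k+1}$.

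We prove estimates along arcs of steps, and transfer them to the run by Lemma A.1. An arc is not a trajectory of the algorithm, so $c^+(t)$ need not equal $c(t+1)$. The next lemma compares them.

**Lemma B.1.** Along every arc of steps there is $\delta>0$ such that, for $i\in\{0,1\}$ and large $t$,

$$
c^+(t)\le c(t+1-\sigma_i),\qquad \sigma_i=\frac{i\,\omega/5-t^{-1-\delta}}{\alpha\epsilon(t)}.\tag{8}
$$

Along an arc of fast steps, also $c^+(t)\le c(t+1)$ for large $t$.

*Proof.* Choose $\delta$ with $u'=O(t^{-1-\delta})$, and put $\tilde t=t+1-\sigma_i$. By (7) and $v\le2\sqrt\epsilon$, we have $|\sigma_i|=O(tv+t^{-\delta})=o(t)$. Since $\epsilon'=-\alpha\epsilon/t$,

$$
\begin{aligned}
\epsilon(\tilde t)-\epsilon(t+1)&=(1+o(1))\Big(\frac{i\omega}{5t}-t^{-2-\delta}\Big),\\
v(\tilde t)^2&=(1+o(1))\,v^2,\\
\|u(t)-u(\tilde t)\|^2&=O(t^{-2-2\delta}+v^2t^{-2\delta}).
\end{aligned}
$$

Because $\omega/t\le v^2$, for large $t$ we obtain

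$$
\epsilon(\tilde t)-\tfrac14v(\tilde t)^2+\tfrac14\|u(t)-u(\tilde t)\|^2\le\epsilon(t+1).
$$

Lemma 3.1(ii), applied to the step at time $\tilde t$, gives (8). On a fast arc, $\|u(t)-u(t+1)\|\le v(t+1)$ for large $t$, so that lemma also applies at time $t+1$. ∎

Below, $C$ and $\delta>0$ may change from line to line, and $t$ and $k$ are large.

**Part 1: the values converge.** We have $\sigma_0=O(t^{-\delta})$. By (8), $c^+\le c+O(t^{-1-\delta})$ along every arc. Lemma A.1 gives $c_{k+1}\le c_k+k^{-1-\delta}$, so the bounded sequence $c_k$ converges to some $c^*$.

The $z^k$ are bounded and $G(z^k)\le\epsilon_k$, so their accumulation points are feasible for (2). Assumption 2.1(c) gives $c^*>c_{\min}$. From now on we consider only steps with $c>c_{\min}$. For these, $\mu>0$.

**Part 2: infinitely many iterations are slow.** Suppose that all late iterations are fast. We claim that $f(k,c_k)$ then has bounded variation for every bounded tame $f$.

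Take a cell decomposition for $f$, and let $\gamma$ be one of its graphs. Along a fast arc, $c^+(t)\le c(t+1)$, and the sign of $c(t)-\gamma(t)$ is eventually constant. Hence no fast arc satisfies

$$
\operatorname{sign}(c^+-\gamma(t+1))>\operatorname{sign}(c-\gamma(t)).
$$

By Lemma A.1(i), $\operatorname{sign}(c_k-\gamma(k))$ is eventually nonincreasing, and thus eventually constant. So $(k,c_k)$ remains in one cell. After a change of sign, $f$ is nondecreasing in $c$ on that cell.

Along a fast arc with both $(t,c)$ and $(t+1,c^+)$ in the cell,

$$
f(t+1,c^+(t))\le f(t+1,c(t+1))=f(t,c(t))+O(t^{-1-\delta}).
$$

By Lemma A.1, the positive increments of the bounded sequence $f(k,c_k)$ are summable. This proves the claim.

Now choose $T(t,c)$ tamely as a minimizer of the continuous function

$$
H_t(p)=\max\{\psi(w',\epsilon(t-1)):\|w'-p\|\le1/t\}
$$

on the compact set $\{p:\|p\|\le R,\ \psi(p,\epsilon(t))=c\}$. Put $T=0$ if this set is empty, and write $T_k=T(k,c_k)$. Since $v_k>1/(k+1)$, the strict form of Lemma 3.1(ii) gives

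$$
H_{k+1}(T_{k+1})\le H_{k+1}(w^{k+1})<c_k=\psi(T_k,\epsilon_k).
$$

Therefore $\|T_{k+1}-T_k\|>1/(k+1)$. This contradicts the claim, applied to the coordinates of $T$.

**Part 3: a reference curve.** Along a slow arc, $\langle u-w,w'\rangle=O(t^{-2-\delta})$, which is $o(|\epsilon'|)$ by (7). Thus (5) gives

$$
c'\sim\mu|\epsilon'|>0.\tag{9}
$$

So $c$ increases strictly to a limit $c_\infty$, and by growth $\mu\epsilon=O(c_\infty-c)$. By Lemma A.1,

$$
\mu\epsilon\le t^{-\delta}\quad\text{on all slow steps.}\tag{10}
$$

Let $I(t)$ be the set of values $c$ of slow steps at time $t$. Choose tamely one such step for each $(t,c)$. By cell decomposition, each coordinate of $w(t,\cdot)$ has a bounded number of monotone pieces. At fixed $t$, (5) gives $1\le\mu\|\partial_cw\|/(2t)$ on these pieces. Integration yields

$$
\int_{I(t)}\frac{dc}{\mu(t,c)}\le\frac Ct.\tag{11}
$$

By (7), (10) and (11), the measure of $I(t)$ tends to zero.

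By Part 2, one cell of $\{(t,c):c\in I(t)\}$ contains $(k,c_k)$ infinitely often. Its fiber $J(t)$ is a point or an interval. The endpoints of $J(t)$ are tame and its length tends to zero, so both endpoints tend to $c^*$.

Every slow arc with $c\in J(t)$ therefore has $c_\infty=c^*$. By Lemma A.1, slow steps with $c\in J(t)$ satisfy $c<c^*$ and $\mu\epsilon\le C(c^*-c)$. Then (11) gives

$$
\int_{J(t)}\frac{dc}{c^*-c}\le\frac C{t\epsilon}.\tag{12}
$$

Let $\gamma(t)$ be the midpoint of $J(t)$, and let $d=c^*-\gamma$. Then $d\sim A_0t^{-b}$ with $A_0,b>0$. Define

$$
s(t)=\frac{d}{t\epsilon},\qquad \varrho(t,c)=\frac{c^*-c}{d},\qquad y(t,c)=\frac{c-\gamma}{s}=t\epsilon\,(1-\varrho).
$$

For $c\in J(t)$, (12) gives $|\log\varrho|\le C/(t\epsilon)\le C/a$. Hence there is $B$ such that $|y|\le B$ and $\varrho\ge1/B$ on $J(t)$.

**Part 4: the rescaled values converge.** Let $\hat y$ be $y$ clipped to $[-2B,2B]$. Where $|y|\le2B$,

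$$
\partial_ty=d'/s-y\,s'/s=O(\epsilon)+O(1/t)=O(\epsilon).
$$

Along any arc, (8) with $\tilde t=t+1-\sigma_0$ therefore gives

$$
\begin{aligned}
\hat y(t+1,c^+)&\le\hat y(t+1,c(\tilde t))\le\hat y(\tilde t,c(\tilde t))+O(\epsilon|\sigma_0|)\\
&=\hat y(t,c(t))+O(t^{-1-\delta}).
\end{aligned}
$$

By Lemma A.1, $\hat y(k,c_k)$ converges. Since $c_k\in J(k)$ infinitely often, its limit $y^*$ lies in $[-B,B]$. Thus $y_k=y(k,c_k)\to y^*$.

It follows that $\varrho_k=1-y_k/(k\epsilon_k)$ converges, and its limit is at least $1/B$. This proves (iii). It also shows that all late iterations belong to the tame set of steps

$$
\mathcal B=\{|y|\le2B,\ \varrho\ge1/(2B)\}.
$$

**Part 5: descent and a Łojasiewicz inequality.** Along an arc in $\mathcal B$, $\varrho$ has a finite positive limit. Hence

$$
c'\sim b\varrho d/t=b\varrho s\epsilon.\tag{13}
$$

Put $y^+=y(t+1,c^+)$. By (8) with $i=1$ and the mean value theorem,

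$$
y^+\le y(t+1,c(t+1))-(1+o(1))\,b\varrho\epsilon\sigma_1\le y-\kappa\omega+O(t^{-1-\delta}),
$$

where $\kappa=b/(11\alpha B)$ does not depend on the arc. Lemma A.1 gives

$$
y^+\le y-\kappa\omega+t^{-1-\delta}\quad\text{on }\mathcal B.\tag{14}
$$

Next, along any differentiable curve of slow steps in $\mathcal B$, (5) gives

$$
\dot y=\chi\,\dot t-\frac\mu{2s}\langle u-w,\dot w\rangle,\qquad \chi=\frac{\mu|\epsilon'|}{s}+\partial_ty.
$$

Along an arc of such steps, (9) and (13) show that $\mu/s=O(t)$. The displayed identity then shows that $\chi=O(t^{-1-\delta})$, because $y$ and $w$ are bounded and $tv\le1$. By Lemma A.1, both bounds hold uniformly. Consequently, along every such curve,

$$
|\dot y|\le C(tv+t^{-\delta/2})\|\dot\pi\|,\qquad \pi=(w,t^{-\delta/2}).
$$

Lemma A.2 yields

$$
|y-y^*|^\theta\le C\big(\min\{1,tv\}+t^{-\delta/2}\big)\tag{15}
$$

for slow steps in $\mathcal B$ with $y$ near $y^*$. For fast steps, (15) is trivial. We use the same $\delta$ in (14) and (15).

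**Part 6: finite length and stationarity.** Put

$$
Y_k=y_k-y^*+2\sum_{j\ge k}j^{-1-\delta},\qquad g_k=\min\{1,kv_k\}+k^{-\delta/2}.
$$

By (14), $Y_k-Y_{k+1}\ge\kappa\omega_k+k^{-1-\delta}$, so $Y_k\downarrow0$. By (15) and $\theta\ge\frac12$, we have $Y_k^\theta\le Cg_k$.

Moreover, $g_kv_k\le2\omega_k+k^{-1-\delta}$. This is immediate for fast steps. For slow steps it follows from $2k^{-\delta/2}v_k\le kv_k^2+k^{-1-\delta}$. Hence, by concavity,

$$
v_k\le C\,\frac{Y_k-Y_{k+1}}{Y_k^\theta}\le\frac{C}{1-\theta}\big(Y_k^{1-\theta}-Y_{k+1}^{1-\theta}\big).
$$

So $\sum_kv_k<\infty$. By Lemma 2.2(ii), $(\lambda^k,r^k)$ is a Cauchy sequence. This proves (i).

Finally, $z^k$ minimizes $L+\mu_kQ_{w^k}$. Thus $\partial(L+\mu_kG)(z^k)$ contains a vector of norm $\mu_kv_k/\sqrt2$. On the infinitely many slow iterations, (7) and (10) give

$$
\mu_kv_k\le\mu_k\epsilon_k/a\to0,\qquad \mu_kG(z^k)\le\mu_k\epsilon_k\to0.
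$$

Every accumulation point of these iterations is therefore stationary. Together with Part 1, this proves (ii). ∎

### B.3 Proof for Theorem 4.4

Replacing $(l,P)$ by $(\Lambda^2l,\Lambda P)$ multiplies $\lambda,r,w$ by $\Lambda$ and the tolerance by $\Lambda^2$. It therefore suffices to treat (6) for one sufficiently small $a$.

**The instance is admissible.** Consider $(hE_+)^2$, where $E=\varphi_+(q)-y$. Its gradient is Lipschitz on $\operatorname{dom}l$. Along a line with direction $(\dot q,\dot y)$, where $E>0$, its second derivative is

$$
2(h\dot E)^2+8(h\dot E)(\dot hE)+O(\|\dot q\|^2)\ \ge\ -C\|\dot q\|^2.
$$

Elsewhere on the line, its second derivative vanishes almost everywhere. The first term of $e$ is treated in the same way, with $h$ replaced by $1$. Thus $l$ is convex for small $\eta$.

Since $e(q,200)=0$, every LL solution has $e=0$, and hence $y\ge-1>c_{\min}=-200$. The remaining parts of Assumption 2.1 are clear.

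**One iteration.** Let $\frac12\le\|w\|\le1$. The point with $x=(w,200)$, $\lambda=\mathbf 2+w/2$ and $r=\mathbf 2-w/2$ has $Q_w=0$. By Lemma 2.2(ii), every feasible point of (3) satisfies $\|\lambda-\mathbf 2-w/2\|\le2\sqrt\epsilon$.

Near such $\lambda$, the LL minimum is attained at the interior point $q=2(\lambda-\mathbf 2)$. Put $\nu=r-P(x)\ge0$. Then $\lambda=u+\mathbf 2-q/2+\nu$, and completing the square gives

$$
Q_w=\tfrac12\|q-u-\nu\|^2+e(q,y)+\langle\lambda,\nu\rangle+\tfrac14\|u-w\|^2.
$$

Feasibility forces $q=w+O(\sqrt\epsilon)$ and $y>-2$. So the multiplier is positive, the constraint is active, and a solution minimizes $Q_w$ for its value of $y$.

In the variables $(q,u,\nu)$, we have $\partial Q_w/\partial\nu_i\ge\lambda_i-\sqrt{2\epsilon}>0$, so $\nu=0$. Stationarity in $q$ and $u$ then gives

$$
w=q+3\nabla_qe,\qquad u=q+\nabla_qe,\qquad e+\tfrac32\|\nabla_qe\|^2=\epsilon.\tag{16}
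$$

Here $\nabla_qe\perp q$, because $e$ depends on $q$ only through its angle. Hence

$$
0\le\|w\|^2-\|u\|^2=8\|\nabla_qe\|^2\le6\epsilon.
$$

Start at $w^1=(1,0)$ and take $6\sum_k\epsilon_k\le\frac34$. By induction, $\frac12\le\|w^k\|\le1$ for all $k$.

**The angular drift.** Let $\Theta_k\in\mathbb R$ be the accumulated angle of $w^k$. Let $\vartheta_k=\Theta_k+O(\sqrt{\epsilon_k})$ be the angle of $q^k$. At $(\vartheta_k,y^k)$, write

$$
g=(\sin\vartheta)_+^N,\qquad A=(\varphi_--y)_+,\qquad B=(\varphi_+-y)_+,
$$

$$
D_k=-\partial_\vartheta e=\eta\big(-2A\varphi_-'-2gB\varphi_+'-g'B^2\big).
$$

By (16),

$$
\Theta_{k+1}-\Theta_k=\arctan\frac{3D_k}{\|q^k\|^2}-\arctan\frac{D_k}{\|q^k\|^2}=(2+o(1))\frac{D_k}{\|q^k\|^2}.\tag{17}
$$

Below, $\kappa>0$ denotes a constant that may change, and $k$ is large. By (16), $A^2+gB^2\le\epsilon_k/\eta$. Since $B$ is bounded and $|g'|\le Ng^{1-1/N}$,

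$$
|g'|B^2\le C\epsilon_k^{1-1/N}=o(\sqrt{\epsilon_k}).
$$

Thus $D_k^2\le C(A^2+gB^2)+o(\epsilon_k)$, and the last equation in (16) gives

$$
A^2+gB^2\ge\kappa\epsilon_k.\tag{18}
$$

We now check the signs of the first two terms of $D_k$. We have $|\varphi_-|\le1/\sqrt3<0.6$ and $\varphi_-'=(2\sin\vartheta-1)/(2-\sin\vartheta)^2$.

- On $[20^\circ,152^\circ]$, we have $\varphi_+>0.8$ and $B=O(\sqrt{\epsilon_k})$, so $A=0$. Outside this arc, $\sin\vartheta<0.47$, so $\varphi_-'\le-\kappa$.
- On $[160^\circ,180^\circ]$, we have $\varphi_+<-2$ and $A=O(\sqrt{\epsilon_k})$, so $B=0$. On $[180^\circ,360^\circ]$, we have $g=0$. On $[0^\circ,160^\circ]$, we have $\varphi_+'\le-\kappa$.

Therefore

$$
D_k\ge\kappa(A+gB)-C\epsilon_k^{1-1/N}.\tag{19}
$$

By the choice of $N$, the last term is summable. By (17), $\Theta_k$ either converges or tends to $+\infty$.

**The angle cannot converge.** Suppose that $\Theta_k\to\Theta^*$. After subtracting a multiple of $2\pi$, we may assume $\Theta^*\in[0,2\pi)$. We show that $A+gB\ge\kappa\sqrt{\epsilon_k}$ in every case.

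- If $0<\Theta^*<\pi$, then $g$ is bounded away from zero, and (18) applies.
- If $\pi\le\Theta^*<2\pi$, then $gB=0$ eventually, and (18) applies.
- If $\Theta^*=0$, summing (17) and (19) from $k$ onward gives $\Theta_k\le Ck^{1-\alpha+\alpha/N}$. Since $N(\alpha-1)>2\alpha$,
$$
g\le(\vartheta_k)_+^N=O\big(k^{\alpha-N(\alpha-1)}+\epsilon_k^{N/2}\big)=o(\epsilon_k).
$$
Now (18) gives $A\ge\kappa\sqrt{\epsilon_k}$.

By (17) and (19), $\Theta_{k+1}-\Theta_k\ge\kappa k^{-\alpha/2}$. This is not summable for $\alpha\le2$, a contradiction.

Hence $\Theta_k\to\infty$. Its increments tend to zero, so every angle is approached infinitely often. Since $\lambda^k=\mathbf 2+w^k/2+o(1)$ and $\|w^k\|\ge\frac12$, the hyperparameters do not converge.

Near $90^\circ$, we have $L(x^k)\ge\varphi_+-o(1)>70$. Near $270^\circ$, (18) gives $A>0$, so $L(x^k)<1$. Thus $L(x^k)$ does not converge either. ∎

### B.4 Proof for Proposition 4.5

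By Lemma 3.1(i),

$$
\sum_k\|w^{k+1}-w^k\|\le S:=2\sqrt a\sum_kk^{-\alpha/2}<\infty.
$$

Lemma 2.2(ii) then gives convergence of $(\lambda^k,r^k)$.

For the second claim, take $M>S$ and the scalar lasso

$$
l(x)=\tfrac12(x-M)^2,\qquad P(x)=|x|,\qquad L(x)=\tfrac12(x+1)^2,
$$

with $w^1=0$. The limit $w^*$ satisfies $|w^*|<M$. By Lemma 2.2(ii), $\lambda^*=(M+w^*)/2\in(0,M)$, and $x^k$ converges to the unique LL solution $M-\lambda^*$. The function $W$ is quadratic near $(\lambda^*,0)$, and the hypergradient equals $-(M-\lambda^*+1)\ne0$. By Proposition 4.2(ii), the limit is not stationary. ∎
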